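# Power Sampling by Splicing: Paying Only for Live Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from the power distribution $\Pi\propto p^\alpha$ of a base language model $p$ improves reasoning without training. Zhou, Mehrotra, and Liu proposed that the cost of doing so should depend on the decisions in a trace, not on its length $T$. They proved this for nearly symmetric trees with deterministic wording. We prove a version of this principle for arbitrary models and determine its worst-case exponent.

A prefix has at most $k$ *live bits* if, with probability at least $2^{-k}$, the base model writes an interchangeable prefix. This means one of the same length and last token that gives every continuation the same probability, up to a constant factor. Let $G$ be the set of traces whose prefixes all have at most $k$ live bits. For fixed $\alpha>1$, our sampler uses $\widetilde O(4^kT^2)$ forward passes in expectation and has total-variation error at most $\varepsilon+1-\Pi(G)$. Even when $\Pi(G)$ is tiny, its output is $\varepsilon$-close to a law bounded pointwise by $\Pi/\Pi(G)$. The sampler splices stored suffixes onto base-model drafts, from right to left, and needs no value function.

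We show that every black-box algorithm needs $\Omega(4^k/k^2)$ passes in the worst case, already for $T=O(k^2)$. Samplers that treat the model as an unlabeled tree can need $2^{\Omega(\sqrt T)}$ passes even for $k=4$. This class includes Entropy-Cut Metropolis–Hastings and the standard sequential Monte Carlo and tempering power samplers.

## 1 Introduction

Karan and Du [KD26] found that a base language model reasons much better when its complete traces are drawn from
$$\Pi(x)\propto p(x)^\alpha,\qquad \alpha>1.$$
This requires no data or verifier, but $\Pi$ cannot be read off token by token. Their sampler repeatedly cuts a trace, regenerates the remainder, and applies a Metropolis–Hastings (MH) correction.

Zhou, Mehrotra, and Liu [ZML26] argued that a long trace contains few choices that matter, and that a sampler should pay only for those. They cut where the next-token entropy jumps, and they prove a mixing bound linear in the number of decisions. Their theorem assumes that all tokens between decisions are forced and that $\Pi$ is within a bounded factor of the proposal. Actual traces also have uncertain wording: in their own audit, most entropy cuts were not classified as decisions. They suggest that a semantic measure of uncertainty might do better. This leads to our question:

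> *Can the cost of power sampling be bounded by a model's semantic uncertainty, when its wording is random and its decisions are unmarked?*

**Prior Work.** Other power samplers use sequential Monte Carlo (SMC) [ABA+26], lookahead [JTZB26], or parallel tempering [TJD+26]. Polynomial guarantees for backtracking and SMC assume an approximate value function, that is, an estimate of the target mass below each prefix [SJ89, RSS+25, GCR+26, ZL26]. The guarantees for best-of-$N$ style methods instead scale with how well $p$ covers entire traces, which is typically exponential in $T$. In reinforcement learning it often suffices to cover *states*. For a language model the state is the whole prefix, so the two notions of coverage coincide [RSS+25].

**Our Approach.** We treat two prefixes as the same state when they predict nearly the same future. A good ending found for one of them is then good for the other, so it can be reused. Our sampler builds a pool of endings from right to left and scores them after independent drafts from the base model. It never needs to determine which prefixes are equivalent.

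**Our Contributions.** Fix $\alpha>1$ and a constant tolerance in the definition of live bits (Definition 2).

- We give a sampler with expected cost $\widetilde O(4^kT^2)$ and error $\varepsilon+1-\Pi(G)$ on every model, where $G$ is the set of traces with at most $k$ live bits throughout (Theorem 4.1). A decision counts only while it affects the future, so the total number of decisions may be linear in $T$.
- We prove that the base $4$ is optimal for black-box algorithms (Theorem 4.3).
- We prove that samplers invariant under relabeling the prefix tree need $2^{\Omega(\sqrt T)}$ queries on a model with four live bits, where splicing needs $\widetilde O(T^2)$ (Theorem 4.4).
- At cost $8^k\operatorname{poly}(T/\varepsilon)$, it suffices that prefixes be comparable on the trace's own continuation (Theorem 4.5). A variant handles hidden Markov models with well-conditioned posteriors, while reachability of the hidden states alone is not enough (Theorem 4.6).

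**Organization.** Section 2 fixes the query model, Section 3 presents the sampler, and Section 4 states the results. Appendix A credits the ideas we build on, and Appendix B contains the proofs.

## 2 Preliminaries on Power Distributions and Tree Samplers

**Notation.** A model is a distribution $p$ on $V^T$, where $V$ is a finite vocabulary. The prompt is suppressed and short traces are padded. For a prefix $u$ and a suffix $y$, we write $uy$ for their concatenation, $p(u)$ for the probability of the prefix, and $p(y\mid u)=p(uy)/p(u)$. Put
$$F(x)=p(x)^\alpha,\qquad F(A)=\sum_{x\in A}F(x),\qquad Z=F(V^T),\qquad \Pi=F/Z.$$
The *error* of a sampler is the total-variation distance from its output law to $\Pi$. The notation $\widetilde O$ hides polylogarithmic factors.

**Query Model.** A *query* is one forward pass. It takes a string $x\in V^T$ and returns $p(\cdot\mid x_{<t})$ for every $t$ with $p(x_{<t})>0$. One query evaluates $F(x)$, and $T$ queries draw a sample from $p$. Counting individual next-token calls would multiply our upper bounds by at most $T$.

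**Tree Samplers.** A *relabeling* is a bijection $\varphi$ of $V^T$ with $\varphi(x)_t=\varphi_{x_{<t}}(x_t)$, where each $\varphi_u$ is a permutation of $V$. It reorders the children of every node of the prefix tree. Let $\varphi_*p$ be the law of $\varphi(x)$ for $x\sim p$.

**Definition 1 (Tree Sampler).** Let $(X_p,Q_p)$ be an algorithm's output and query count on model $p$. The algorithm is a *tree sampler* if $(X_{\varphi_*p},Q_{\varphi_*p})$ has the law of $(\varphi(X_p),Q_p)$ for all $p$ and $\varphi$.

The samplers of [KD26, ZML26, ABA+26, JTZB26, TJD+26] are tree samplers for any setting of their hyperparameters, when run at a fixed horizon with ties broken at random. So is best-of-$N$ by likelihood. Each of them extends prefixes by tokens chosen according to their probabilities, and bases its other choices on probabilities alone.

## 3 The Splice Sampler

We first explain why a better choice of cut positions cannot by itself give fast mixing.

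**Example 3.1 (Random Wording Defeats Regeneration).** Let the trace consist of $T/2$ independent phrases, equal to $00$, $10$, $11$ with probabilities $\frac12,\frac14,\frac14$. Every next-token law is uniform or deterministic, so the proposal equals $p$ at every temperature. Under $\Pi$, the phrases are independent with weights $(2^\alpha,1,1)$. Let $\zeta<1$ be the Hellinger affinity of the two phrase laws.

Only a full regeneration can change the first token. So for every cut law, the stationary flow of the MH chain out of $\{x_1=1\}$ is at most
$$\sum_{x,x'}\min\{\Pi(x)p(x'),\Pi(x')p(x)\}\le\Big(\sum_x\sqrt{\Pi(x)p(x)}\Big)^2=\zeta^T.$$
This set has mass $2/(2^\alpha+2)<1/2$. The bottleneck bound [LP17, Theorem 7.4] therefore gives mixing time $2^{\Omega(T)}$.

The chain fails because it discards a suffix that would have been just as good after the new first phrase. The next definition measures how often suffixes can be reused.

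**Definition 2 (Live Bits).** Fix a tolerance $\eta\ge0$ and let $1\le t\le T$. Two prefixes $u,u'\in V^t$ of positive probability are *interchangeable*, written $u\sim_\eta u'$, if $u_t=u'_t$ and
$$e^{-\eta}p(y\mid u)\le p(y\mid u')\le e^{\eta}p(y\mid u)\qquad\text{for all }y\in V^{T-t}.$$
The number of *live bits* of $u$ is
$$k_\eta(u)=-\log_2\Pr_{d\sim p}\big[d_{\le t}\sim_\eta u\big].$$
Let $G_{k,\eta}$ be the set of traces $x$ with $p(x)>0$ and $k_\eta(x_{\le t})\le k$ for all $t$.

Thus $k_\eta(u)$ is the surprisal of what $u$ implies for the future, together with its last token. It does not depend on $\alpha$. Since $u\sim_\eta u$, a reasoning tree with $k$ fair binary decisions on each path has at most $k$ live bits. The count can be far smaller than the number of decisions.

**Example 3.2 (A Long Chain of Steps).** Suppose a trace consists of many steps of fixed lengths. Each starts from the previous result, picks a method, and is worded at random. Suppose the future depends only on the position, the current result, the current method, and the last token. If every attainable combination at a given position has probability at least $2^{-k}$, then every possible trace lies in $G_{k,0}$. This holds however many steps there are, even if each complete sequence of decisions is exponentially unlikely.

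The tolerance allows wording to have a fading influence. Suppose two prefixes with the same length and last token, followed by any $j$ common tokens, give next-token probabilities within a factor $e^{\eta_j}$. By the chain rule they are interchangeable with $\eta=\sum_j\eta_j$.

**Algorithm 1 (Splice Sampler).** The parameters are a number of drafts $n$, a budget $N\ge1$, and a number of sweeps $J$. A *pool* is a weight function $W_t:V^{T-t}\to[0,\infty)$, stored through its support. One *sweep* proceeds as follows.

1. Draw drafts $d^1,\dots,d^n$ independently from $p$. Set $W_T(\emptyset)=1$.
2. For $t=T,T-1,\dots,1$:
   - **Splice.** For each draft $i$ and each $y$ in the pool, compute
   $$\rho_i(y)=\frac{W_t(y)F(d^i_{\le t}y)}{\sum_{y'}W_t(y')F(d^i_{\le t}y')},\qquad\text{with }0/0=0.$$
   - **Extend and thin.** For each token $a$ and each $y$ in the pool, keep the suffix $ay$ independently with probability
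   $$\kappa_t(ay)=\min\Big\{1,\;N\sum_{i:\,d^i_t=a}\rho_i(y)\Big\}.$$
   Set $W_{t-1}(ay)=W_t(y)/\kappa_t(ay)$ if it is kept. All other weights are zero.
3. Return $\widehat Z=\sum_xW_0(x)F(x)$ and a trace $X$ drawn with probability proportional to $W_0(x)F(x)$. If $\widehat Z=0$, take $X=d^1$.

The sampler runs $J$ independent sweeps, obtaining pairs $(X_j,\widehat Z_j)$. It draws independent uniform variables $U_j\in[0,1]$ and outputs the $X_j$ that minimizes $U_j/\widehat Z_j$.

**The Splice Sampler and Its Running Time.** Each $\rho_i$ has total mass at most one, so each pool has expected size at most $nN$. A sweep therefore makes $O(Tn^2N)$ queries in expectation, and the queries within a step can be made in parallel. Only tokens that occur in drafts can be kept, so the bound does not depend on $|V|$.

## 4 Theoretical Results on Query Complexity

Our main theorem places no condition on the model outside $G_{k,\eta}$.

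**Theorem 4.1 (Sampling with $k$ Live Bits).** Let $\alpha>1$, $k,\eta\ge0$, and $\varepsilon\in(0,\frac12]$. Run Algorithm 1 with
$$J=\lceil3\ln(6/\varepsilon)\rceil,\qquad n=\lceil2^k\ln(3T/\varepsilon)\rceil,\qquad N=4JTe^{2\alpha\eta}.$$
On every model it makes $O\big(4^ke^{2\alpha\eta}T^2\log^4(T/\varepsilon)\big)$ queries in expectation. If $G=G_{k,\eta}$ is nonempty, its output law is within total variation $\varepsilon$ of a distribution $P'$ satisfying
$$P'(x)\le\frac{\Pi(x)}{\Pi(G)}\qquad\text{for all }x.\tag{1}$$
In particular, its error is at most $\varepsilon+1-\Pi(G)$.

The tolerance enters the cost only once, although the sampler splices $T$ times, and it adds no error term.

Inequality (1) remains informative when $\Pi(G)$ is small. The power distribution maximizes a KL-regularized reinforcement-learning objective whose reward is the model's own log-likelihood (see [TS26]):
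$$\operatorname{Obj}(\nu)=(\alpha-1)\,\mathbb E_{x\sim\nu}\ln p(x)-\mathrm{KL}(\nu\,\|\,p)=\ln Z-\mathrm{KL}(\nu\,\|\,\Pi).$$

**Corollary 4.2 (Competing with Every Policy on $G$).** In Theorem 4.1, $\operatorname{Obj}(P')\ge\operatorname{Obj}(\nu)$ for every distribution $\nu$ supported on $G$.

*Proof.* By (1), $\mathrm{KL}(P'\|\Pi)\le-\ln\Pi(G)$. On the other hand, $\mathrm{KL}(\nu\|\Pi)=\mathrm{KL}(\nu\|\Pi(\cdot\mid G))-\ln\Pi(G)\ge-\ln\Pi(G)$. ∎

One might expect the cost to be $2^k$, the number of drafts needed to see a given state once. The next theorem shows that its square is necessary.

**Theorem 4.3 (The Exponent Is Optimal).** Fix $\alpha>1$. For every sufficiently large integer $k$ there is a length $T=O_\alpha(k^2)$ with the following property. Any algorithm with error at most $\frac12$ on all models on $\{0,1\}^T$ with $\Pi(G_{k,0})=1$ makes $\Omega(4^k/k^2)$ expected queries on one of them.

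The splice sampler uses the fact that the same string can follow different prefixes. This information cannot be dispensed with.

**Theorem 4.4 (Separation from All Tree Samplers).** Fix $\alpha>1$. For every sufficiently large $T$ there is a model on $\{0,1\}^T$ with $\Pi(G_{4,0})=1$ on which every tree sampler with error at most $\frac12$ makes $2^{\Omega_\alpha(\sqrt T)}$ expected queries.

Unlike Example 3.1, this is a bound on the whole algorithm, so stagewise schedules and warm starts do not avoid it.

### 4.1 Beyond Interchangeable Prefixes

Definition 2 compares prefixes on all continuations, including ones that quote the prefix verbatim. It is enough to compare them on the continuation that the trace actually uses. For $p(x)>0$, define
$$\widetilde k_t(x)=-\log_2\mathbb E_{d\sim p}\left[\mathbf 1\{d_t=x_t\}\min\left\{1,\frac{\Pi(x_{>t}\mid d_{\le t})}{\Pi(x_{>t}\mid x_{\le t})}\right\}\right].$$
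If $d_{\le t}\sim_\eta x_{\le t}$, the ratio is at least $e^{-2\alpha\eta}$. Hence $\widetilde k_t(x)\le k_\eta(x_{\le t})+2\alpha\eta\log_2e$ for every $\eta$.

**Theorem 4.5 (One Continuation Suffices).** For any model, let $\widetilde G=\{x:p(x)>0,\ \max_t\widetilde k_t(x)\le k\}$, and let $\varepsilon\in(0,\frac12]$. A single sweep with $n=\lceil8\cdot2^k\ln(4T/\varepsilon)\rceil$ and $N=64nT^2/\varepsilon^3$ has error at most $\varepsilon+1-\Pi(\widetilde G)$. It makes $\widetilde O(8^kT^3/\varepsilon^3)$ expected queries.

Decisions may also be latent. In a *hidden Markov model*, each pair $(x_t,s_t)$ is drawn given the previous hidden state $s_{t-1}$, from a kernel that may depend on $t$. The state sets are finite. Let $\beta(u)$ be the vector of posterior probabilities of $s_t$ given the prefix $u\in V^t$, and put
$$\Sigma_t=\mathbb E_{x\sim p}\big[\beta(x_{\le t})\beta(x_{\le t})^\top\big].$$
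If the prefix determines the state, the eigenvalues of $\Sigma_t$ are the probabilities of the states.

**Theorem 4.6 (Hidden Decisions).** Fix a real $\alpha>1$ and $\varepsilon\in(0,\frac12]$. Suppose $p$ is an unknown hidden Markov model, accessible only through exact queries.

1. If every nonzero eigenvalue of every $\Sigma_t$ is at least a known $\lambda>0$, a variant of Algorithm 1 has error at most $\varepsilon$ and makes $\widetilde O(|V|\lambda^{-\alpha-2}T^2)$ expected queries.
2. Suppose we assume only that $V=\{0,1\}$, that there are at most $8$ hidden states, and that every state attainable at a given time has probability at least $1/32$ at that time. Then error $\frac12$ requires $2^{\Omega_\alpha(\sqrt T)}$ expected queries in the worst case.

## 5 Conclusion, Limitations, and Future Work

For fixed $\alpha$ and tolerance, the worst-case query complexity of power sampling with $k$ live bits is $4^k$, up to factors polynomial in $k$ and $T$. Splicing attains this bound, and no tree sampler does.

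We have run no experiments. Whether deployed models have few live bits, in either of our two senses, is an empirical question, and both definitions compare only prefixes of equal length. On the symmetric trees of [ZML26], their bound can be much better than ours, because it assumes a proposal already close to $\Pi$. We do not know whether the factors $T^2$ and $e^{2\alpha\eta}$ in Theorem 4.1, or the base $8$ in Theorem 4.5, can be improved.

## Appendix A Additional Related Work

**Predictive States and Semantic Entropy.** Grouping histories by the futures they predict is the idea behind causal states [CY89]. Semantic entropy [FKKG24] groups complete answers by meaning. Live bits combine these two viewpoints.

**Backward Dynamic Programming.** The closest algorithmic ideas are policy search by dynamic programming [BKNS03], which optimizes backward against a baseline distribution over states, and Angluin's identification of an automaton from representatives of its states [Ang81]. Two-filter smoothing [BDM10], cross approximation [OT10], and approximate counting for explicit automata [ACJR21, SM26] also reuse partial strings. Our setting differs in that states are never observed or reconstructed, $\sim_\eta$ need not be transitive, and the model is arbitrary outside $G$. Foster, Mhammedi, and Rohatgi [FMR25] avoid trace-level coverage by another route, assuming a linear-softmax representation with known features.

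**Monte Carlo Tools.** Our thinning step is an independent version of threshold resampling [FC03]. The final selection rule comes from priority sampling [DLT07] and is related to Gumbel races [MTM14]. Theorem 4.6 uses sensitivity sampling [DDH+09, LS10].

**Learning the Model.** Low-rank language models can be learned in total variation from conditional queries [LM25]. That is insufficient here. The models $p_v$ in Appendix B.2 are exponentially close to one another in the number of blocks, yet their power distributions are almost disjoint.

## Appendix B Proofs

### B.1 Proof of Theorem 4.1

The proof has four steps. Step A shows that a sweep does not overweight any trace in expectation. Steps B and C show that it retains about as much mass as $G$ has. Step D turns these facts into a sampling guarantee.

**Step A (No Trace Is Overweighted).** Given the drafts and the pools so far, $W_{t-1}(ay)$ has mean $W_t(y)$ if $\kappa_t(ay)>0$, and it is zero otherwise. By induction, $\mathbb E[W_t(y)\mid\text{drafts}]\le1$ for all $t$ and $y$. Hence
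$$\mathbb E\big[\widehat Z\,\mathbf 1\{X=x\}\big]=\mathbb E[W_0(x)]\,F(x)\le F(x).\tag{2}$$
This holds for any rule for choosing $\kappa_t$.

**Step B (A Potential That Survives Thinning).** Fix the drafts. Let $H_t\subseteq V^t$ be fixed sets such that $H_0=\{\emptyset\}$ and $ua\in H_t$ implies $u\in H_{t-1}$. Define
$$\Phi_t=\sum_{u\in H_t}\sum_yW_t(y)F(uy),\qquad \pi_t(ay)=\frac{W_t(y)}{\Phi_t}\sum_{u\in H_t:\,u_t=a}F(uy).$$
When $\Phi_t>0$, $\pi_t$ is a probability distribution. The potential restricts the prefix but allows every suffix in the pool. This is why no assumption is needed outside $G$: a suffix that crowds out others contributes to the potential itself.

**Lemma B.1 (Mass Retention).** Let $\tau=1/(4JT)$, and suppose that $\kappa_t\ge\min\{1,\pi_t/\tau\}$ pointwise whenever $\Phi_t>0$. Then $\widehat Z\ge F(H_T)\,Y$ for a random variable $Y\ge0$ with
$$\mathbb E\min\{Y,2\}\ge1-2(2/3)^J.$$

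*Proof.* Let $I_t(ay)$ indicate that $ay$ is kept. If $\Phi_t=0$, put $\xi_t=1$. Otherwise put
$$\xi_t=\sum_{ay:\,\pi_t(ay)>0}\pi_t(ay)\frac{I_t(ay)}{\kappa_t(ay)}.$$
In the second case,
$$\xi_t\Phi_t=\sum_{a,y}W_{t-1}(ay)\sum_{u:\,ua\in H_t}F(uay)\le\Phi_{t-1},$$
and in the first case $\xi_t\Phi_t\le\Phi_{t-1}$ trivially. Since $\Phi_T=F(H_T)$ and $\Phi_0=\widehat Z$, we may take $Y=\prod_t\xi_t$.

Condition on the history before the thinning at step $t$, and suppose $\Phi_t>0$. The summands of $\xi_t$ are independent and their means add to one. Each summand $A$ is deterministic if $\kappa_t(ay)=1$, and otherwise lies in $[0,\tau]$. We have $J\tau\le1$ and $e^z\le1+z+z^2$ on $[0,1]$. So in both cases
$$\mathbb Ee^{JA}\le\exp\big((J+J^2\tau)\,\mathbb EA\big).$$
Using $z\le e^{z-1}$, we obtain the conditional bounds $\mathbb E\xi_t=1$ and $\mathbb E\xi_t^J\le e^{J^2\tau}$. These also hold when $\Phi_t=0$.

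It follows that $\mathbb EY=1$ and $\mathbb EY^J\le e^{J/4}$. Finally, $(Y-2)_+\le Y^J/2^{J-1}$, so
$$\mathbb E(Y-2)_+\le2(e^{1/4}/2)^J\le2(2/3)^J.\qquad\blacksquare$$

**Step C (The Drafts Protect $G$).** Let $H_t$ consist of the positive-probability prefixes $u\in V^t$ such that, for every $1\le s\le t$, some draft satisfies $d^i_{\le s}\sim_\eta u_{\le s}$. The draft may vary with $s$.

Take $u\in H_t$ with $c(u)=\sum_yW_t(y)F(uy)>0$, and a draft $i$ with $d^i_{\le t}\sim_\eta u$. The factors $p(u)^\alpha$ and $p(d^i_{\le t})^\alpha$ cancel on normalization. Applying Definition 2 to numerator and denominator gives
$$\frac{W_t(y)F(uy)}{c(u)}\le e^{2\alpha\eta}\rho_i(y)\le e^{2\alpha\eta}\sum_{i':\,d^{i'}_t=u_t}\rho_{i'}(y).$$
Multiply by $c(u)/\Phi_t$ and sum over $u\in H_t$ ending in $a$. Since $\sum_{u\in H_t}c(u)=\Phi_t$,
$$\pi_t(ay)\le e^{2\alpha\eta}\sum_{i:\,d^i_t=a}\rho_i(y).$$
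As $N=e^{2\alpha\eta}/\tau$, Lemma B.1 applies conditionally on the drafts.

A fixed $x\in G$ lies outside $H_T$ with probability at most $T(1-2^{-k})^n\le\varepsilon/3$. Thus $\gamma=F(G\cap H_T)/F(G)\in[0,1]$ has mean at least $1-\varepsilon/3$, and it depends only on the drafts.

Put $S=\widehat Z/F(G)$. Then $\min\{S,2\}\ge\gamma\min\{Y,2\}$. Our choice of $J$ gives $2(2/3)^J\le\varepsilon/3$, so
$$\mathbb E\min\{S,2\}\ge\theta,\qquad\text{where }\theta=1-2\varepsilon/3\ge2/3.\tag{3}$$

**Step D (From Retained Mass to a Sample).** Let $\mu=\Pi/\Pi(G)$, a measure of total mass at least one. By (2), $\mathbb E[S\mathbf 1\{X=x\}]\le\mu(x)$.

The algorithm selects the sweep with the smallest score $U_j/S_j$, since rescaling does not change the order. For $z\le\frac12$, (3) gives
$$\Pr[U/S\le z]=\mathbb E\min\{1,zS\}\ge z\theta.$$
Let $\mathcal A$ be the event that the smallest score is at most $\frac12$. Then
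$$\Pr[\mathcal A^c]\le(1-\theta/2)^J\le e^{-J/3}\le\varepsilon/6.$$
Given $(X_j,S_j)$ with $S_j>0$, the $j$th score has density at most $S_j$. Summing over the winning index gives
$$\Pr[\text{output}=x,\ \mathcal A]\le J\,\mathbb E[S\mathbf 1\{X=x\}]\int_0^{1/2}(1-z\theta)^{J-1}\,dz\le\frac{\mu(x)}{\theta}.$$

The measure $x\mapsto\theta\Pr[\text{output}=x,\mathcal A]$ therefore lies below both $\mu$ and the output law. Its mass is at least $\theta(1-\varepsilon/6)\ge1-\varepsilon$. Since $\mu$ has mass at least one, we can enlarge it to a probability distribution $P'\le\mu$. This $P'$ is within $\varepsilon$ of the output law and satisfies (1).

Because $\Pi\ge\Pi(G)P'$, the distance from $P'$ to $\Pi$ is at most $1-\Pi(G)$. The expected number of queries is $O(JTn^2N)$, which is the stated bound. ∎

### B.2 Proofs of Theorems 4.3 and 4.4

Both proofs use a combination lock with side entrances. The entrances make every state likely under $p$, but traces that use them are negligible under $\Pi$.

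**Step A (The Lock).** Choose passwords $w_1,\dots,w_K\in\{0,1\}^m$, an index $i_\star\in[K]$, an integer $\ell\ge0$, and maps $\psi_1,\dots,\psi_m:\{0,1\}^\ell\to[K]$. Put $B=\max\{\ell,\lceil(2m+7)/(\alpha-1)\rceil\}$.

The model keeps a register in $[K]\cup\{\bot\}$, initially $i_\star$. It writes $m$ blocks, and block $j$ has three parts.

1. A uniform *flag* bit.
2. A *filler* of $B$ bits. If the flag is $0$, the filler is all zeros. If the flag is $1$, the filler is uniform, its first $\ell$ bits form a *label* $s$, and the register is reset to $\psi_j(s)$.
3. A uniform *guess* bit. If the register holds $i\in[K]$ and the guess differs from the $j$th bit of $w_i$, the register becomes $\bot$.

The lock is *open* if the final register is not $\bot$. The trace closes with an *ending* of $B$ bits, all zeros if the lock is open and uniform otherwise. Its length is $m(B+2)+B$. Given $m,\ell,B$, the answer to a query is determined by the queried string and by whether it opens the lock.

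**Lemma B.2 (Properties of the Lock).** Let $x^\star$ be the trace with all flags zero and guesses $w_{i_\star}$. Then $\Pi(x^\star)>0.99$. If every $\psi_j$ is onto, then $k_0(u)\le\ell+4$ for every prefix $u$ of positive probability.

*Proof.* We have $p(x^\star)=4^{-m}$. Every other possible trace has a uniform filler or ending, so its probability is at most $4^{-m}2^{-B}$. Hence
$$\sum_{x\ne x^\star}p(x)^\alpha\le(4^{-m}2^{-B})^{\alpha-1}\le2^{-7}p(x^\star)^\alpha.$$

For the second claim, at the end of any block each value in $[K]$ has probability at least $2^{-\ell-2}$: raise the flag, choose a suitable label, and guess correctly. The value $\bot$ has probability at least $\frac12$. The initial value has probability one. There are now three cases for $u$.

- If $u$ ends in a block with flag $1$, it is interchangeable with all prefixes that share this flag, the label bits written so far, and the last token. These have probability at least $2^{-\ell-2}$.
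- If $u$ ends in a block with flag $0$, it suffices to share the register at the start of the block and the tokens of the block. This has probability at least $2^{-\ell-4}$.
- If $u$ ends in the ending, it suffices to share the final register and the last token. This has probability at least $2^{-\ell-3}$. ∎

We will use one consequence repeatedly. Suppose a sampler has error at most $\frac12$ and makes at most $Q_0$ expected queries, on a model where one trace has $\Pi$-mass above $0.99$. By Markov's inequality, it outputs that trace within $Q=\lfloor10Q_0\rfloor$ queries with probability at least $0.39$. We stop the sampler after $Q$ queries.

**Step B (Tree Samplers: Theorem 4.4).** Take $K=1$, $\ell=0$, and $w_1=0^m$. Choose $m=\Theta_\alpha(\sqrt T)$ as large as the length allows, and pad the trace with zeros. By Lemma B.2, this model $p$ has at most four live bits.

For $v\in\{0,1\}^m$, let $\varphi_v$ add $v_j$ modulo $2$ to the $j$th guess whenever the first $j$ flags are all zero. This is a relabeling. Consider the model $p_v=(\varphi_v)_*p$.

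- A string with no raised flag opens the lock exactly when its guesses equal $v$.
- A string with a raised flag opens the lock exactly when its guesses from the last flagged block onward are zero. This does not involve $v$.

Each query thus tests at most one candidate for $v$. For uniform $v$, an algorithm making $Q$ queries outputs $\varphi_v(x^\star)$ with probability at most $(Q+1)2^{-m}$.

By Definition 1, a tree sampler has the same error and expected cost on every $p_v$ as on $p$. Hence $(Q+1)2^{-m}\ge0.39$, and $Q_0=\Omega(2^m)$. ∎

**Step C (Arbitrary Algorithms: Theorem 4.3).** Put $\ell=k-4$. Let $K=2^b$, where $b$ is the largest integer with $K\ln(100bK)\le2^\ell$. Then $K=\Omega(2^k/k)$. Take $m=2b$, so that $T=O_\alpha(k^2)$. Draw an instance as follows, with all choices independent.

- The password $w_i$ is a uniform string $\omega_i\in\{0,1\}^b$, followed by the $b$-bit encoding of $i$.
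- The index $i_\star$ is uniform.
- For $j\le b$, $\psi_j$ is a uniformly random function. For $j>b$, it is a fixed public surjection.

All the maps are onto except with probability at most $bKe^{-2^\ell/K}\le0.01$. So if the algorithm makes at most $Q_0$ expected queries on every admissible model, its stopped version outputs $x^\star$ with probability at least $0.38$.

Consider a query whose last $b$ guesses encode $i$. If its last raised flag is in a block $j>b$, its answer is public. Otherwise we answer it through one of two operations.

- Suppose its last raised flag is in a block $j\le b$, with label $s$. It can open the lock only if $\psi_j(s)=i$. We perform a *probe*, which reports whether $\psi_j(s)=i$ and, if so, discloses $\omega_i$.
- Suppose it has no raised flag, and its first $b$ guesses are $\omega$. We perform a *test*, which reports whether $(i,\omega)=(i_\star,\omega_{i_\star})$.

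These operations determine the answer to the query. We count the output as one more test.

Consider the *null run*, in which probes are answered truthfully and all tests are answered negatively. It agrees with the real run until the first correct test. So success implies that some test in the null run is correct.

We first bound the number of passwords disclosed in the null run. Discard probes whose answers are already known. Given the transcript, each undiscovered value $\psi_j(s)$ is uniform on the values not yet excluded for that cell $(j,s)$. A probe of a cell with fewer than $K/2$ earlier failures therefore succeeds with probability at most $2/K$. At most $2Q/K$ cells ever accumulate $K/2$ failures, and each gives at most one success. The expected number of disclosed passwords is thus at most $4Q/K$.

The null run is independent of $i_\star$, so $\omega_{i_\star}$ is disclosed with probability at most $4Q/K^2$. Given its whole transcript, $i_\star$ and the undisclosed $\omega_i$ are independent and uniform. Each test naming an undisclosed index is therefore correct with probability $K^{-2}$. Altogether,
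$$0.38\le\frac{4Q}{K^2}+\frac{Q+1}{K^2}.$$
Hence $Q_0=\Omega(K^2)=\Omega(4^k/k^2)$. ∎

### B.3 Proof of Theorem 4.5

**Step A (Coverage by the Drafts).** Let $H$ be the set of traces $x$ with $p(x)>0$ such that, for every $t$,
$$\Pi(x_{>t}\mid x_{\le t})\le\sum_{i:\,d^i_t=x_t}\Pi(x_{>t}\mid d^i_{\le t}).\tag{4}$$
Fix $x\in\widetilde G$ and $t$. Sum the $[0,1]$-valued quantity in the definition of $\widetilde k_t(x)$ over the $n$ drafts. The sum has mean at least $8\ln(4T/\varepsilon)\ge2$. By the Chernoff bound it is at least one, and so (4) holds, except with probability $\varepsilon/(4T)$. Thus $\mathbb E\,\Pi(H)\ge\Pi(\widetilde G)-\varepsilon/4$.

Now fix the drafts, and let $g(y)$ be the $\Pi$-mass of the traces in $H$ that end with $y$. For $y\in V^{T-t}$, (4) gives
$$g(ay)=\sum_{u\in V^t:\ u_t=a,\ uy\in H}\Pi(u)\,\Pi(y\mid u)\le\sum_{i:\,d^i_t=a}\Pi(y\mid d^i_{\le t}).\tag{5}$$

**Step B (A Stopped Martingale).** Let $R_{i,t}=\sum_yW_t(y)\Pi(y\mid d^i_{\le t})$, so that
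$$R_{i,t}\,\rho_i(y)=W_t(y)\Pi(y\mid d^i_{\le t}).$$
By Step A of Appendix B.1, $\mathbb ER_{i,t}\le1$. Put $\Lambda=4nT/\varepsilon$. The event $\mathcal B$ that some $R_{i,t}$ exceeds $\Lambda$ has probability at most $\varepsilon/4$.

At a step where all $R_{i,t}\le\Lambda$, (5) gives
$$\kappa_t(ay)\ge\min\{1,W_t(y)g(ay)/\tau\},\qquad\text{where }\tau=\Lambda/N=\varepsilon^2/(16T).$$
Let $M_t=\sum_yW_t(y)g(y)$. At such a step, $M_{t-1}$ is a sum of conditionally independent terms, each deterministic or in $[0,\tau]$. Since $g(y)=\sum_ag(ay)$, its conditional mean is $M_t$. Its conditional variance is at most $\tau M_t$.

Stop the process just before thinning at the first step where some $R_{i,t}>\Lambda$. The stopped process is a martingale started at $M_T=\Pi(H)\le1$. Its final value $M$ satisfies
$$\mathbb E|M-\Pi(H)|\le\sqrt{T\tau}=\varepsilon/4.$$

**Step C (The Error Bound).** Outside $\mathcal B$, we have $\widehat Z/Z\ge M_0=M$. Averaging over the drafts as well,
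$$\mathbb E(1-\widehat Z/Z)_+\le\Pr[\mathcal B]+\mathbb E[1-\Pi(H)]+\varepsilon/4\le1-\Pi(\widetilde G)+\varepsilon.$$
For every set $A$, (2) gives
$$\Pr[X\in A]-\Pi(A)\le\mathbb E\big[(1-\widehat Z/Z)\mathbf 1\{X\in A\}\big]\le\mathbb E(1-\widehat Z/Z)_+.$$
The expected cost is $O(Tn^2N)=O(n^3T^3/\varepsilon^3)$. ∎

### B.4 Proof of Theorem 4.6

**Step A (The Drafts Span All Posteriors).** The range of $\Sigma_t$ is the span of the attainable posteriors at time $t$. Since $\operatorname{tr}\Sigma_t\le1$, its dimension is at most $r=\lfloor1/\lambda\rfloor$. For a unit vector $c$ in this range, $|\langle c,\beta(u)\rangle|\le1$, so
$$\lambda\le c^\top\Sigma_tc\le\Pr_{d\sim p}\big[\langle c,\beta(d_{\le t})\rangle\ne0\big].$$
A new draft therefore leaves any given proper subspace of the range with probability at least $\lambda$.

Use $r$ batches of $\lceil\lambda^{-1}\ln(3rT/\varepsilon)\rceil$ drafts, so that $n=\widetilde O(\lambda^{-2})$. A batch fails to enlarge an incomplete span with probability at most $\varepsilon/(3rT)$. Hence, with probability at least $1-\varepsilon/3$, the drafts' posteriors span the range for all $0\le t<T$. Call this event $\mathcal E$.

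**Step B (Thinning by Sensitivity).** At step $t$, query $f_i(ay)=p(ay\mid d^i_{<t})$ for every draft, every $a\in V$, and every $y$ in the pool. Let $\mathcal L$ be the span of the $f_i$, with the norm
$$\|f\|^\alpha=\sum_{a,y}W_t(y)|f(ay)|^\alpha.$$
Since $p(\cdot\mid u)$ is linear in $\beta(u)$, we have $\dim\mathcal L\le r$. With $J$ as in Theorem 4.1 and $N=4JT$, replace the keep probabilities by
$$\kappa_t(ay)=\min\{1,N\sigma(ay)\},\qquad\sigma(ay)=\max_{f\in\mathcal L,\ \|f\|\le1}W_t(y)|f(ay)|^\alpha.$$
Computing $\sigma(ay)$ amounts to maximizing a linear functional over a norm ball in at most $r$ variables.

Auerbach's lemma [Woj91] states that every finite-dimensional normed space has a basis of unit vectors $e_j$ in which all coordinates of any $f$ have absolute value at most $\|f\|$. So $\|f\|\le1$ implies $|f|^\alpha\le r^{\alpha-1}\sum_j|e_j|^\alpha$ pointwise, and $\sum_{a,y}\sigma(ay)\le r^\alpha$. The expected number of queries is therefore
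$$O(JTn|V|Nr^\alpha)=\widetilde O(|V|\lambda^{-\alpha-2}T^2).$$

Take $H_t=V^t$ in Lemma B.1. The distribution $\pi_t$ is a convex combination of the distributions $W_t(y)f_u(ay)^\alpha/\|f_u\|^\alpha$, where $f_u=p(\cdot\mid u)$ and $u\in V^{t-1}$ has $p(u)>0$ and $\|f_u\|>0$. On $\mathcal E$ every such $f_u$ lies in $\mathcal L$, so $\pi_t\le\sigma$ and the lemma applies. This gives (3) with $S=\widehat Z/Z$. Step D of Appendix B.1, with $\mu=\Pi$, proves part 1.

**Step C (Reachable Hidden States Are Not Enough).** Take the lock with $K=1$, $\ell=0$, $m=\Theta_\alpha(\sqrt T)$, and a uniform password $v$. Add a hidden bit $h$, initially $0$, that is redrawn uniformly whenever a flag is raised. Make the ending all zeros when exactly one of "the lock is open" and "$h=1$" holds, and uniform otherwise.

The hidden state consists of the register, $h$, and the most recent flag, so there are at most $8$ states. At the end of any block, each pair of register and $h$ has probability at least $\frac18$. Fixing the next flag and guess costs a further factor of at most $4$. States reached through a raised flag have probability at least $\frac18$. So every attainable state has probability at least $\frac1{32}$.

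If any flag was raised, then $h$ is uniform and independent of all tokens before the ending. The ending is then an equal mixture of the zero string and the uniform law, whatever $v$ is. A query with no raised flag tests a single candidate for $v$. The proof that $\Pi(x^\star)>0.99$ is unchanged. As in Appendix B.2, we get $(Q+1)2^{-m}\ge0.39$, which proves part 2. ∎
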